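# Linear Expansion of Disentangled Feature Importance: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for disentangled feature importance (DFI) rests on a linear expansion of the latent importance estimators, the main theorem of Du, Roeder and Wasserman (2025). We show that this theorem is false as printed: its resampling estimator has a first-order bias, even for a binary covariate with a known transport kernel. We then give a short proof of the expansion for the marginalization estimator that underlies their implementation. The influence function is unchanged, and so is the remainder, apart from an unavoidable term due to averaging over a finite auxiliary sample. The remainder is a single sample mean, which we bound through its first two moments. The argument gives a finite-sample inequality, imports no semiparametric result, and allows the latent features to be drawn from the estimated kernel. Examples show that each change to the statement is needed.

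## 1 Introduction

Feature importance is hardest to interpret when several covariates carry the same information about an outcome. Du, Roeder and Wasserman (2025), henceforth DRW, address this by coupling the covariates $X\in\mathbb R^d$ with a latent vector $Z$ whose coordinates are independent, and measuring importance in the latent space. We refer throughout to the version of their paper based on entropic optimal transport (EOT).

Let $Y$ be a real response, and write $\mu(x)=\mathbb E[Y\mid X=x]$ and $\eta(z)=\mathbb E[Y\mid Z=z]$. The importance of the $j$th latent coordinate is
$$\phi_{Z_j}=\mathbb E\big[\mathbb V(\eta(Z)\mid Z_{-j})\big].$$
DRW estimate it from a fitted regression $\hat\mu$ and an estimate $\hat k$ of the coupling density $k$. Their main theorem ("Simultaneous linear expansion of latent DFI estimators", Section 4.1) concerns a conditional permutation importance (CPI) estimator. It asserts that, uniformly in $j$,
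$$\hat\phi^{\rm cpi}_{Z_j}-\phi_{Z_j}=(\mathbb P_n-\mathbb P)\varphi_j+O_{\mathbb P}(n^{-1/2}\mathcal E+\mathcal E^2),\qquad \mathcal E=\|\hat\mu-\mu\|+\|\hat k-k\|,\tag{1}$$
with efficient influence function
$$\varphi_j=2(Y-\eta)\Delta_j+\Delta_j^2-\phi_{Z_j},\qquad \Delta_j=\eta-\mathbb E[Y\mid Z_{-j}].$$
This statement has to be corrected before it can be proved.

**Example 1 (A binary covariate).** Let $d=1$, let $X=Y$ be a uniform random sign, and let $Z\sim\mathcal N(0,1)$. For quadratic cost and regularization level $\varepsilon=2$,
$$k(x,z)=1+x\tanh z,\qquad \eta(z)=\tanh z,\qquad \phi:=\phi_{Z_1}=\mathbb E\tanh^2Z>0 .$$
Take $\hat k=k$ and the shrunken fit $\hat\mu(x)=(1-n^{-1/3})x$. All assumptions of DRW hold and $\mathcal E=n^{-1/3}$, so (1) predicts an error of order $n^{-1/2}$. In fact (Appendix C),
$$\hat\phi^{\rm cpi}_{Z_1}-\phi=-n^{-1/3}\phi+O_{\mathbb P}(n^{-1/2}).$$

The remedy is to average the prediction over $Z_j$ before computing the loss. This gives a leave-one-covariate-out (LOCO) estimator that needs no refitting. DRW use a Monte Carlo version of it in their experiments (their Appendix E.1).

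### 1.1 Contributions

- **A short proof.** Theorem 1 gives the expansion for the LOCO estimator, with an explicit constant, and identifies $\varphi_j$ as the efficient influence function. The proof uses the Pythagorean identity and the Jensen and Cauchy–Schwarz inequalities.
- **Estimated latent draws.** DRW draw $Z$ from the estimated kernel, but their proof treats it as drawn from the true one. One argument here covers both cases.
- **Necessity of the corrections.** Besides changing the estimator, we state an independence condition that the original proof uses implicitly, and retain an averaging error that it drops. Proposition 2 shows that the theorem fails if any one of these three changes is undone.

### 1.2 Notation

Let $\mathbb P_Z=\bigotimes_j\mathbb P_{Z_j}$ be the reference law and $\mathbb M=\mathbb P_{XY}\otimes\mathbb P_Z$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb M)$. On functions of $x$, of $z$, or of $(x,z)$, these are the usual ones of $L_2(\mathbb P_X)$, $L_2(\mathbb P_Z)$, or $L_2(\mathbb P_X\otimes\mathbb P_Z)$. Pointwise bounds hold $\mathbb M$-almost everywhere. The operator
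$$A_jf(z_{-j})=\int f(z)\,\mathbb P_{Z_j}(\mathrm dz_j)$$
is an orthogonal projection in $L_2(\mathbb P_Z)$. For a law $\mathbb Q$, the integral $\mathbb Qf$ holds all fitted quantities fixed.

## 2 Feature importance estimators

LOCO (Lei et al., 2018) and CPI (Strobl et al., 2008) have been studied extensively for observed covariates. Williamson et al. (2021) derived the influence function $\varphi_j$ and the quadratic remainder for LOCO. Williamson et al. (2023) treated general measures of predictiveness. Theirs is the closest earlier argument, and when $Z$ is drawn from the true kernel, our first two steps are its squared-error core combined with the usual second-moment bound for sample splitting (see Kennedy, 2022).

Integrating a coordinate out of a fitted model appears in Zhang and Janson (2020) and in the Sobol-CPI of Reyero-Lobo et al. (2025). The latter also note that single-draw CPI is inefficient, and Paillard et al. (2025) contrast its linear bias with the quadratic bias of LOCO. Karakulev and Singh (2027) combine an exact quadratic bias with a second-moment bound for binary rules under a known input law.

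These ideas are therefore not ours. What we add is a direct treatment of the estimated coupling, which enters both the regression and the law of the sample, together with the counterexamples. We know of no earlier valid proof of the resulting statement. Table 1 compares the arguments.

| Argument | Route | Remainder | Draws from $\hat k$ |
|---|---|---|---|
| DRW, Appendix B.1 | Two imported results, three supporting lemmas, and a CPI–LOCO comparison | As in (1), but the comparison is invalid | Not analyzed |
| Williamson et al. (2023) | Optimality, differentiability and continuity conditions on a general functional | $o_{\mathbb P}(n^{-1/2})$, given regression rates | Not covered |
| This paper | Two moments of one loss difference | Finite-sample bound in terms of $\hat\mu,\hat k$ | Covered |

*Table 1. Routes to a linear expansion.*

### 2.1 Latent regression

The EOT coupling minimizes $\int c\,\mathrm d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mathbb P_X\otimes\mathbb P_Z)$ over couplings $\pi$ of $\mathbb P_X$ and $\mathbb P_Z$. Let $k$ be its density with respect to $\mathbb P_X\otimes\mathbb P_Z$. Since $Z$ is generated from $X$ alone, the law of $O=(X,Z,Y)$ is $\mathrm d\mathbb P=k\,\mathrm d\mathbb M$, and its $Z$-marginal is $\mathbb P_Z$. Theorem 1 uses nothing else about the coupling. In particular,
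$$\eta(z)=\int\mu(x)k(x,z)\,\mathbb P_X(\mathrm dx),\qquad \mathbb E[Y\mid Z_{-j}]=A_j\eta,\qquad \phi_{Z_j}=\|\Delta_j\|^2 .$$

### 2.2 LOCO and CPI

Let $Z^{(j)}$ be $Z$ with its $j$th coordinate replaced by an independent draw from $\mathbb P_{Z_j}$. For a predictor $f$, define the LOCO and CPI scores
$$\ell_j(f)=(Y-A_jf(Z_{-j}))^2-(Y-f(Z))^2,$$
$$c_j(f)=\tfrac12\big\{(Y-f(Z^{(j)}))^2-(Y-f(Z))^2\big\}.$$
Squaring $Y-A_j\eta=(Y-\eta)+\Delta_j$ shows that
$$\ell_j(\eta)=\phi_{Z_j}+\varphi_j,\qquad \mathbb P\varphi_j=0.\tag{2}$$

### 2.3 Properties of LOCO and CPI

The two scores have the same mean at $f=\eta$, but react differently to an error in $f$.

**Lemma 1 (Exact biases).** *Let $Y$ and $f(Z)$ be square integrable, and put $\delta=f-\eta$. Then*

*(i) $\mathbb P\ell_j(f)=\phi_{Z_j}-\|\delta-A_j\delta\|^2$;*

*(ii) $\mathbb E\,c_j(f)=\phi_{Z_j}+\langle\Delta_j,\delta\rangle$.*

Part (ii) locates the gap in the original proof. Its Step 2 expands $(Y-\hat\eta(Z^{(j)}))^2$ around $\eta(Z^{(j)})$ and discards the cross term. That term contributes $\langle\Delta_j,\hat\eta-\eta\rangle$ to the mean of the estimator.

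## 3 Statistical estimation and inference

### 3.1 Estimation of latent feature importance

Let $\mathbb P_{\rm tr}$ be the empirical law of an *averaging sample* of $N$ i.i.d. copies of $X$. Following DRW, set
$$\hat\eta(z)=\mathbb P_{\rm tr}\{\hat\mu(X)\hat k(X,z)\}.$$
We allow $N=\infty$, meaning exact integration against $\mathbb P_X$.

To each of $n$ i.i.d. evaluation pairs $(X_i,Y_i)$, attach a conditionally independent draw $Z_i\sim\kappa(X_i,z)\,\mathbb P_Z(\mathrm dz)$. Here $\kappa=k$ or $\kappa=\hat k$; the second choice presupposes that $\hat k(x,\cdot)$ is a probability density. With $\mathbb P_n$ the empirical law of the resulting observations, define
$$\hat\phi_{Z_j}=\mathbb P_n\ell_j(\hat\eta),\qquad \hat\phi^{\rm cpi}_{Z_j}=\mathbb P_nc_j(\hat\eta).$$

**Assumption 1 (Bounds and sample splitting).** For some constant $C\ge1$:

(i) $|Y|\le C$.

(ii) The event $\Omega_n=\{\|\hat\mu\|_\infty\le C,\ \|\hat\mu\hat k\|_\infty\le C\}$ has probability tending to one.

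(iii) The fit $(\hat\mu,\hat k)$, the averaging sample and the evaluation pairs are mutually independent.

Conditions (i) and (ii) are assumed by DRW. Their proof also relies on (iii): it holds $\hat\eta$ fixed when averaging over the evaluation data, and treats the summands of $\hat\eta$ as i.i.d. given the fit. We do not need their centering conditions, their moment bound on $X$, or their bound on $\|k\|$.

**Theorem 1 (Linear expansion of latent importance).** *Suppose that Assumption 1 holds, and put $r=(\mathcal E^2+N^{-1})^{1/2}$. For either choice of $\kappa$ and every $j$,*
$$\hat\phi_{Z_j}-\phi_{Z_j}=(\mathbb P_n-\mathbb P)\varphi_j+R_j,$$
*where, on $\Omega_n$,*
$$\mathbb E\big[\,|R_j|\ \big|\ \hat\mu,\hat k\,\big]\le18\,C^2\,(n^{-1/2}r+r^2).\tag{3}$$
*Hence $\max_j|R_j|=O_{\mathbb P}(n^{-1/2}r+r^2)$ for fixed $d$. Moreover, $\varphi_j$ is the efficient influence function of $\phi_{Z_j}$ in the nonparametric model for $O$ with $|Y|\le C$.*

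The remainder is exactly that of (1) if $N=\infty$, or more generally if $N^{-1/2}=O_{\mathbb P}(\mathcal E)$. For $N\asymp n$ it exceeds that of (1) by at most $O_{\mathbb P}(n^{-1})$.

For inference, one must also check whether the linear term is centered.

**Corollary 1 (Asymptotic normality).** *Under Assumption 1, suppose that $r=o_{\mathbb P}(n^{-1/4})$. Put $B_j=\langle\ell_j(\eta),\kappa-k\rangle$, so that $|B_j|\le4C^2\|\kappa-k\|$. Then*
$$\sqrt n\,\big(\hat\phi_{Z_j}-\phi_{Z_j}-B_j\big)_{j\le d}\ \xrightarrow{\ d\ }\ \mathcal N_d\big(0,(\mathbb P[\varphi_j\varphi_l])_{j,l}\big).$$

The shift $B_j$ vanishes when $\kappa=k$, and is negligible when $\|\hat k-k\|=o_{\mathbb P}(n^{-1/2})$. It cannot be dropped in general, by Proposition 2(iv).

**Remark 1 (Meaning of efficiency).** Efficiency refers to the nonparametric model for the triple $O$, which is the setting of the result that DRW quote for this claim. Centering of $X$ and $Y$ is treated as a normalization. We make no efficiency claim for models that impose known means, a known $\mathbb P_Z$, or the EOT relation between $k$ and $\mathbb P_X$.

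**Remark 2 (Monte Carlo integration).** Suppose that $A_j\hat\eta$ is computed from $m$ fresh draws per observation. On $\Omega_n$, the errors $\xi_i$ are conditionally independent and centered, with variance at most $C^2/m$. The estimator changes by $\mathbb P_n\{\xi^2-2(Y-A_j\hat\eta)\xi\}$, whose mean absolute value is at most $C^2\{m^{-1}+4(nm)^{-1/2}\}$. Thus Corollary 1 persists when $m/\sqrt n\to\infty$.

### 3.2 Estimation of attributed feature importance

DRW transfer importance to the observed features through weights $w_{jl}(z_{-j})$:
$$\phi_{X_l}=\sum_j\langle v_j,w_{jl}\rangle,\qquad v_j=A_j(\Delta_j^2).$$
Their choice is $w_{jl}=A_j\{(\partial_{z_j}S_l)^2\}$, where $S_l(z)=\mathbb E[X_l\mid Z=z]$. In Example 1 this weight is a positive constant, so their attributed CPI estimator also has an error of order $n^{-1/3}$. Our proof extends to the LOCO form $\hat\phi_{X_l}=\sum_j\mathbb P_n\{\hat w_{jl}\ell_j(\hat\eta)\}$.

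**Proposition 1 (Weighted expansion).** *Suppose that Assumption 1 holds, with the $\hat w_{jl}$ included in the fit. Let $w_{jl}$ and $\hat w_{jl}$ be functions of $z_{-j}$ bounded by $C$, and put $\rho=r+\max_{j,l}\|\hat w_{jl}-w_{jl}\|$. For fixed $d$, uniformly in $l$,*
$$\hat\phi_{X_l}-\phi_{X_l}=(\mathbb P_n-\mathbb P)\sum_jw_{jl}\ell_j(\eta)+\sum_j\langle v_j,\hat w_{jl}-w_{jl}\rangle+O_{\mathbb P}(n^{-1/2}\rho+\rho^2).$$

The middle term is linear in the error of the weights. This proposition therefore differs from the companion theorem of DRW on attributed importance, which we do not claim.

### 3.3 Necessity of the corrections

**Proposition 2 (Counterexamples).** *Each of the following occurs for an EOT coupling with quadratic cost and $\phi_{Z_1}>0$, under the assumptions stated by DRW.*

*(i) (The estimator.) Assumption 1 holds, $N=n$, $\hat k=k$ and $\mathcal E=n^{-1/3}$, but $n^{1/3}(\hat\phi^{\rm cpi}_{Z_1}-\phi_{Z_1})\to-\phi_{Z_1}$ in probability. The same limit holds if $\hat k$ is the empirical Sinkhorn kernel and $\kappa=\hat k$.*

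*(ii) (The averaging error.) Assumption 1 holds, $N=n$ and $\mathcal E=0$, but $nR_1$ has a nondegenerate limit law.*

*(iii) (Independence.) The fit uses the averaging sample, $N=n$ and $\mathcal E=0$, but $\hat\phi_{Z_1}=\hat\phi^{\rm cpi}_{Z_1}=0$.*

*(iv) (The shift.) Assumption 1 holds, $\kappa=\hat k$ and $r\asymp n^{-1/3}$, but $n^{1/3}(\hat\phi_{Z_1}-\phi_{Z_1})\to-2\phi_{Z_1}$ in probability.*

## 4 Discussion

The expansion has a short proof because the LOCO score at the true regression already equals the target plus its influence function. The remainder is then the sample mean of a loss difference. That difference is linear in the regression error in size, and quadratic on average. No influence function has to be estimated along the way.

Two questions remain outside this paper. When the latent features are drawn from an estimated kernel, Wald intervals must account for the shift $B_j$. For attributed importance, they must also account for the weight term in Proposition 1. Removing either term at nuisance rates of $o_{\mathbb P}(n^{-1/4})$ would require a further correction to the estimator.

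# Appendix

**Outline.** Appendix A proves Lemma 1. Appendix B proves Theorem 1, Corollary 1 and Proposition 1. Appendix C contains the counterexamples and is not used in those proofs.

## A Proof of Lemma 1

For any random vector $W$, with $m(W)=\mathbb E[Y\mid W]$, the residual $Y-m(W)$ is orthogonal to square-integrable functions of $W$. Hence
$$\mathbb E(Y-f(W))^2=\mathbb E(Y-m(W))^2+\mathbb E(f(W)-m(W))^2.\tag{4}$$
Apply (4) to $A_jf$ with $W=Z_{-j}$ and to $f$ with $W=Z$, and subtract. This gives $\mathbb P\ell_j(f)=\phi_{Z_j}+\|A_j\delta\|^2-\|\delta\|^2$, which is (i) because $A_j$ is an orthogonal projection.

For (ii), the terms in $f^2$ cancel in expectation, since $Z^{(j)}$ and $Z$ have the same law. Therefore
$$\mathbb E\,c_j(f)=\mathbb E\big[Y\{f(Z)-f(Z^{(j)})\}\big]=\langle\eta,f-A_jf\rangle=\langle\Delta_j,f\rangle=\phi_{Z_j}+\langle\Delta_j,\delta\rangle.\qquad\blacksquare$$

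## B Proof of main results

### B.1 Proof of Theorem 1

Condition on $(\hat\mu,\hat k)$ and work on $\Omega_n$. Dividing $Y$ and $\hat\mu$ by $C$ divides $R_j$ by $C^2$ and does not increase $r$, so we may take $C=1$. Then $Y$, $\eta$ and $\hat\eta$ are bounded by $1$. Put
$$\delta=\hat\eta-\eta,\qquad g=\ell_j(\hat\eta)-\ell_j(\eta),\qquad s=\max\{\|\delta\|,\|\kappa-k\|\}.$$
By (2), the remainder is exactly $R_j=\mathbb P_ng$. In Steps 1 and 2 we also condition on the averaging sample.

**Step 1: The loss difference.** Lemma 1(i) gives $|\mathbb Pg|\le s^2$. For $y,a\in[-1,1]$, the loss $(y-a)^2$ lies in $[0,4]$ and is $4$-Lipschitz in $a$. Thus
$$|g|\le8,\qquad |g|\le4|\delta|+4|A_j\delta|.$$
The last bound depends only on $Z$, which has the same law under $\mathbb P$ and $\mathbb M$. So both $\mathbb Pg^2$ and $\|g\|^2$ are at most $64s^2$.

**Step 2: Its sample mean.** The observations are i.i.d. from $\mathrm d\mathbb Q=\kappa\,\mathrm d\mathbb M$. For bounded $h$, Cauchy–Schwarz gives
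$$|\mathbb Qh-\mathbb Ph|=|\langle h,\kappa-k\rangle|\le\|h\|\,\|\kappa-k\|.\tag{5}$$
Taking $h=g$ yields $|\mathbb Qg-\mathbb Pg|\le8s^2$. Taking $h=g^2$, with $\|g^2\|\le8\|g\|\le64s$, yields $\mathbb Qg^2\le128s^2$. Hence
$$\mathbb E|\mathbb P_ng-\mathbb Pg|\le|\mathbb Qg-\mathbb Pg|+(\mathbb Qg^2/n)^{1/2}\le8s^2+(128s^2/n)^{1/2}.\tag{6}$$

**Step 3: The regression error.** Over the averaging sample, $\hat\eta(z)$ has variance at most $1/N$ and bias
$$\int(\hat\mu\hat k-\mu k)\,\mathrm d\mathbb P_X=\int\hat\mu\,(\hat k-k)\,\mathrm d\mathbb P_X+\mathbb E_{\mathbb P}[(\hat\mu-\mu)(X)\mid Z=z].$$
By Jensen's inequality, the two terms have norms at most $\|\hat k-k\|$ and $\|\hat\mu-\mu\|$. Thus $\mathbb E\|\delta\|^2\le\mathcal E^2+1/N=r^2$, and so $\mathbb Es^2\le2r^2$. Adding $|\mathbb Pg|\le s^2$ to (6) and averaging gives
$$\mathbb E|R_j|\le18r^2+16\,n^{-1/2}r .$$
This proves (3). The bound on $\max_j|R_j|$ follows from the conditional Markov inequality for $\sum_j|R_j|$, since $\Omega_n$ has probability tending to one.

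**Step 4: Efficiency.** Let $\mathrm d\mathbb P_t=(1+th)\,\mathrm d\mathbb P$, with $h$ bounded and $\mathbb Ph=0$. For $W=Z$ or $W=Z_{-j}$, let $m_t$ be the regression of $Y$ on $W$ under $\mathbb P_t$. By Bayes' formula, uniformly in $W$,
$$m_t-m_0=\frac{t\,\mathbb E[h(Y-m_0)\mid W]}{1+t\,\mathbb E[h\mid W]}=O(t).$$
Applying (4) under $\mathbb P_t$ gives $\mathbb P_t(Y-m_t)^2=\mathbb P_t(Y-m_0)^2+O(t^2)$. Again by (4), $\phi_{Z_j}(\mathbb P_t)$ is the left side for $W=Z_{-j}$ minus the left side for $W=Z$. Therefore
$$\phi_{Z_j}(\mathbb P_t)=\mathbb P_t\ell_j(\eta)+O(t^2)=\phi_{Z_j}+t\,\mathbb P[h\varphi_j]+O(t^2).$$
The scores $h$ are dense in the tangent space of all centered elements of $L_2(\mathbb P)$, and $\varphi_j$ belongs to that space. So $\varphi_j$ is the efficient influence function. $\blacksquare$

### B.2 Proof of Corollary 1

Theorem 1 gives $R_j=o_{\mathbb P}(n^{-1/2})$, and (2) gives $(\mathbb P_n-\mathbb P)\varphi_j=(\mathbb P_n-\mathbb Q)\varphi_j+B_j$. The bound on $B_j$ follows from $|\ell_j(\eta)|\le4C^2$.

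Given the fit, the vectors $(\varphi_j(O_i))_{j\le d}$ are i.i.d. and uniformly bounded. By (5), their covariance matrix converges in probability to $(\mathbb P[\varphi_j\varphi_l])_{j,l}$. Every subsequence has a further subsequence along which this convergence is almost sure. Along it, the Lindeberg theorem applies conditionally, and bounded convergence removes the conditioning. $\blacksquare$

### B.3 Proof of Proposition 1

Fix $j,l$, drop these indices, and set $g=\hat w\,\ell(\hat\eta)-w\,\ell(\eta)$. Applying (4) conditionally on $Z_{-j}$ gives
$$\mathbb E_{\mathbb P}[\ell(\eta)\mid Z_{-j}]=v,\qquad \mathbb E_{\mathbb P}[\ell(\hat\eta)\mid Z_{-j}]=v+(A\delta)^2-A(\delta^2).$$
Consequently
$$\mathbb P_n\{\hat w\ell(\hat\eta)\}-\langle v,w\rangle=(\mathbb P_n-\mathbb P)\{w\ell(\eta)\}+\mathbb P_ng,\qquad |\mathbb Pg-\langle v,\hat w-w\rangle|\le C\|\delta\|^2.$$
The function $g$ is bounded, and $|g|$ is at most a constant times $|\delta|+|A\delta|+|\hat w-w|$, a function of $Z$ alone. So (6) holds with other constants once $s$ is replaced by $\max\{s,\|\hat w-w\|\}$. Step 3 then gives $\mathbb P_ng-\mathbb Pg=O_{\mathbb P}(n^{-1/2}\rho+\rho^2)$. Summing over $j$ finishes the proof. $\blacksquare$

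## C Proof of Proposition 2

**The coupling in Example 1.** For $x=\pm1$, we have $k(x,z)=1+x\tanh z=e^{xz}/\cosh z$. This is positive and integrates to one in each variable, so it is the density of a coupling $\gamma$. For any coupling $\pi$,
$$\int(x-z)^2\,\mathrm d\pi+2\,\mathrm{KL}(\pi\,\|\,\mathbb P_X\otimes\mathbb P_Z)=\int(x^2+z^2-2\log\cosh z)\,\mathrm d\pi+2\,\mathrm{KL}(\pi\,\|\,\gamma).$$
The integral on the right depends only on the marginals, so $\gamma$ is the EOT coupling. Writing $T=\tanh Z$, we obtain $\eta(Z)=\Delta_1(Z)=T$ and $\phi=\mathbb ET^2$.

Take $N=n$, and put $\bar X=\mathbb P_{\rm tr}X$. For $b,\lambda\in[0,1]$, consider $\hat\mu(x)=bx$ and $\hat k(x,z)=1+\lambda x\tanh z$. These satisfy Assumption 1 and the assumptions of DRW, with
$$\hat\eta(z)=b(\bar X+\lambda\tanh z),\qquad \mathcal E=(1-b)+(1-\lambda)\sqrt\phi .$$

**Part (i).** Take $b=1-n^{-1/3}$ and $\lambda=1$. Given $\bar X$, the CPI summands are i.i.d. and uniformly bounded. By Lemma 1(ii) their mean is $\langle\Delta_1,\hat\eta\rangle=b\phi$. Hence $\hat\phi^{\rm cpi}_{Z_1}=b\phi+O_{\mathbb P}(n^{-1/2})$.

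For the Sinkhorn version, suppose $|\bar X|<1$ and let $u$ solve $\mathbb E\tanh(Z+u)=\bar X$. The argument above shows that the EOT density between $\mathbb P_{\rm tr}$ and $\mathbb P_Z$ is
$$\hat k(x,z)=\frac{1+x\tanh(z+u)}{1+x\bar X}.$$
The map $u\mapsto\mathbb E\tanh(Z+u)$ is increasing, vanishes at zero, and has a positive derivative there. So $u$ and $\|\hat k-k\|_\infty$ are $O_{\mathbb P}(n^{-1/2})$. Using this kernel changes $\hat\eta$ and the sampling density uniformly by $O_{\mathbb P}(n^{-1/2})$. It therefore changes $\mathcal E$ and the conditional mean of the summands by the same order, and the limit is unaffected.

**Part (ii).** For $b=1$,
$$\ell_1(\hat\eta)=2\lambda(Y-\bar X)T-\lambda^2T^2.\tag{7}$$
With $\lambda=1$ we have $\mathcal E=0$ and $R_1=-2\bar X\,\mathbb P_nT$. Thus $nR_1$ converges in law to $-2\sqrt\phi\,G_1G_2$, where $G_1,G_2$ are independent standard normal variables.

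**Part (iii).** Let $X=Y$ be uniform on $[-1,1]$ and let $Z$ be a uniform sign. Exchanging the roles of $x$ and $z$ above gives $k(x,z)=1+z\tanh x$, so $\phi_{Z_1}=(\mathbb E[X\tanh X])^2>0$. Take $\hat k=k$. Let $\hat\mu$ be zero at the points of the averaging sample and equal to $\mu$ elsewhere. Then $\mathcal E=0$, because $\mathbb P_X$ has no atoms. But $\hat\eta=0$, so both estimators vanish.

**Part (iv).** Return to Example 1, with $b=1$, $\lambda=1-n^{-1/3}$ and $\kappa=\hat k$. Under the sampling law, $Z$ is standard normal and $YT$ has mean $\lambda\phi$. By (7),
$$\hat\phi_{Z_1}=\lambda^2\phi+O_{\mathbb P}(n^{-1/2})=\phi-2n^{-1/3}\phi+O_{\mathbb P}(n^{-1/2}).\qquad\blacksquare$$
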